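# How Much Can a Selective State Space Model Recall?

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic test of memory for a recurrent layer is to output the token seen $K$ steps earlier. For time-invariant linear layers with $S$ states, the fraction of variance that can be recalled is known to be of order $S/K$. The sharp constant was left open, and so was the question of whether the advantage of complex over real eigenvalues survives input-dependent gating. We settle both for one layer in the stationary regime. On i.i.d. tokens, the optimal recall is asymptotic to $S/K$ with complex eigenvalues and to $\frac1\pi\arcsin(S/K)$ with real ones, for selective and time-invariant layers alike. We then remove the limit on the number of states and bound only the amplitude $W$ of the terms summed by the readout. For the recurrences of Mamba, gated linear attention and DeltaNet, the recall is at most asymptotic to $\frac2\pi\arcsin\frac{\log W}{\pi K}$, and this bound is attained. Exponential amplitude remains necessary for a whole Mamba block, including its short convolution. Finally, we determine the optimal recall of time-invariant layers for every input spectral density.

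## 1 Introduction

State space models (SSMs) process a sequence through a recurrence that is linear in the hidden state. Early designs were time-invariant and used complex eigenvalues (Gu et al., 2022; Orvieto et al., 2023). Many later ones use real eigenvalues and are *selective*, meaning that the coefficients of the recurrence depend on the input (Gu & Dao, 2023; Yang et al., 2024a;b). In this work, we compute what each choice costs on the delay task, where the layer reads $u_t$ and should output $u_{t-K}$. We call *recall* the fraction of the variance of $u_{t-K}$ that it explains.

Two questions are open on this task. First, François et al. (2025) proved an uncertainty principle for time-invariant layers: the best recall is of order $S/K$. Their upper and lower bounds differ by a constant factor. Second, Ran-Milo et al. (2024) separated real from complex time-invariant SSMs, and left open an extension of their theory to selective ones.

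Our answers are summarized below. Each upper bound holds for selective layers, and each is attained by a time-invariant diagonal layer.

| Mean transition matrix | Budget | Optimal recall, asymptotically |
|---|---|---|
| arbitrary | $S\le K$ states | $S/K$ |
| real spectrum | $S\le(1-\varepsilon)K$ states | $\frac1\pi\arcsin\frac SK$ |
| symmetric | amplitude $W$ | $\frac2\pi\arcsin\min\{1,\frac{2\log W}{\pi K}\}$ |
| positive semidefinite | amplitude $W$ | $\frac2\pi\arcsin\min\{1,\frac{\log W}{\pi K}\}$ |

**Our contributions are as follows.**

- In §3, after discussing earlier work in §2, we bound the recall of a selective layer by that of a time-invariant filter. We then relate this recall to the group delay of a Blaschke product.
- In §4, we find the optimal recall for a given state size. A real spectrum costs a factor $\pi$ when $S\ll K$, and caps the recall at one half until $S$ is close to $K$.
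- In §5, we find the optimal recall for a given amplitude and any state size. We also treat gates that depend on a window of tokens.
- In §6, we solve the time-invariant problem for correlated inputs.

**Notations.** Integrals $\int$ without bounds are over $z=e^{i\theta}$, against $d\theta/2\pi$. We write $\hat G(k)$ for Fourier coefficients and $\|G\|$ for the $L^2$ norm. The Hardy space $H^2$ consists of the $G\in L^2$ with $\hat G(k)=0$ for $k<0$. The letter $C$ denotes absolute constants, and $x\sim y$ means $x/y\to1$.

## 2 Background and previous works

**Memory of linear recurrences.** Jaeger (2002) showed that the recalls of an $S$-dimensional state, summed over all lags, total at most $S$; see also Dambre et al. (2012). The closest work to ours is François et al. (2025). For complex diagonal time-invariant layers, they bound the recall by $S/(K+1)$ on white noise, and by $3S/((1-\varrho)K)$ on inputs with autocorrelation $\varrho^{|k|}$. Their explicit filter reaches about half of the first bound.

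**Real and complex eigenvalues.** Ran-Milo et al. (2024) prove that a real diagonal time-invariant SSM needs exponential dimension or exponential parameters to reproduce a delay accurately over a finite horizon. Orvieto et al. (2024) explain the benefit of complex eigenvalues through the conditioning of Vandermonde matrices. We use the stationary mean squared error instead. For this criterion, we obtain the exact exponent at every level of recall, as well as a separation that needs no bound on the parameters.

**Limits of selective models.** Known lower bounds for copying and associative recall count the bits in the state (Jelassi et al., 2024; Arora et al., 2024). They become vacuous once the state can store $K$ tokens, whereas the bounds of §5 hold for every state size. The spectrum of the gates is also known to matter for state tracking (Sarrof et al., 2024; Grazzi et al., 2025).

**Tools.** Bilinear time series have the second-order structure of linear ones (Pham, 1985), and Lemma 1 is a version of this fact. We use standard properties of model spaces (Garcia et al., 2016). The group delay appears in the analysis of rational bases by Ninness et al. (1999). Laguerre filters are classical approximants of delays (Mäkilä & Partington, 1999). Geometrically spaced zeros go back to Newman (1964), and McWhirter & Pike (1978) showed that the resolution of real exponentials grows logarithmically with precision.

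## 3 Selective layers on the delay task

**Tokens and model.** Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. tokens in any measurable space. The feature to recall is a real variable $u_t=u(\xi_t)$ with mean $0$ and variance $1$. A *layer* with $S$ states is
$$h_t=A(\xi_t)h_{t-1}+b(\xi_t),\qquad y_t=c(\xi_t)^\top h_t+d(\xi_t),\qquad h_t\in\mathbb C^S. \tag{1}$$
The measurable maps $A,b,c,d$ are arbitrary, subject to the following standing assumption.

**Assumption 1** (Stationarity). The maps $A,c$ are bounded and $b,d$ are square-integrable. The state has the form $h_t=H(\xi_t,\xi_{t-1},\dots)$, with $\mathbb E\|h_t\|^2<\infty$.

Such a solution exists, for instance, when $\mathbb E[A^*A]\prec I$.

**Definition 1** (Recall and amplitude). The *recall* at lag $K\ge1$ is $1-\mathbb E|y_t-u_{t-K}|^2$. The *amplitude* is $\sup_\xi\|c(\xi)\|\,(\mathbb E\|h_t\|^2)^{1/2}$. The *mean transition matrix* is $\bar A=\mathbb E A(\xi)$.

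The target has unit size, so the logarithm of the amplitude measures the precision that the readout may lose to cancellation.

**Remark 1.** The transitions of Mamba, Mamba-2 and gated linear attention are diagonal with entries in $[0,1]$ (Gu & Dao, 2023; Dao & Gu, 2024; Yang et al., 2024a). Those of DeltaNet and Gated DeltaNet are positive semidefinite contractions (Yang et al., 2024b; 2025). In all these cases $\bar A\succeq0$. In the variants with negative eigenvalues of Grazzi et al. (2025), $\bar A$ is still symmetric.

A layer is *time-invariant* if $A,c$ are constant, $A$ has spectral radius below one, $b(\xi)=b\,u(\xi)$ and $d=0$. Its transfer function is $G(z)=\sum_{k\ge0}c^\top A^kb\,z^k$, and its recall is
$$V_K(G):=1-\|G-z^K\|^2=2\,\mathrm{Re}\,\hat G(K)-\|G\|^2 .$$

**Averaging the gates.** For a Blaschke product $B$, let $\mathcal K_B$ be the orthogonal complement of $BH^2$ in $H^2$. If $B$ has zeros $\bar a_1,\dots,\bar a_S$, then
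$$\mathcal K_B=\Big\{q(z)\Big/\prod_{s}(1-a_sz)\ :\ \deg q<S\Big\}.$$
When the $a_s$ are distinct, these are the transfer functions of the layers with $A=\mathrm{diag}(a_s)$.

**Lemma 1.** Consider a layer (1). Put $\bar c^\top=\mathbb E[c^\top A]$, $\bar b=\mathbb E[u_0h_0]$ and $G(z)=\sum_{k\ge0}\bar c^\top\bar A^k\bar b\,z^k$. Then the recall at lag $K$ is at most $V_{K-1}(G)$. Moreover $G\in\mathcal K_B$, where the zeros of $B$ are the conjugates of the eigenvalues of $\bar A$ in the open unit disc.

The proof is in Appendix A.1. On this task, selectivity is therefore worth at most one step of lag. The next lemma, proved in Appendix A.2, optimizes over everything except the eigenvalues. Set
$$m(B,K):=\sum_{j>K}|\hat B(j)|^2 .$$

**Lemma 2.** Let $B$ be a finite or infinite Blaschke product.

1. The maximum of $V_K$ over $\mathcal K_B$ is $m(B,K)$, and the maximizer has norm at most $1$.
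2. There is a polynomial $p$, with $|p|\le\sqrt{K+1}$ on the unit disc, such that $V_K(G)\le m(B,K)+2|\langle G,Bp\rangle|$ for all $G\in H^2$.
3. If $B$ has at most $S$ zeros, then $m(B,K)\le S/(K+1)$.

**Group delay.** Suppose that the zeros $a_s$ of $B$ are real. Define
$$\tau(\theta)=\sum_sP_{a_s}(\theta),\qquad P_a(\theta)=\frac{1-a^2}{1-2a\cos\theta+a^2},\qquad \mu(L)=\int\mathbf 1\{\tau>L\}.$$
The group delay $\tau(\theta)$ is the time for which the layer retains frequency $\theta$, in the following sense.

**Lemma 3** (Localization). Let $B$ be a finite or infinite Blaschke product with real zeros. Let $K\ge1$, $0<\delta\le\frac12$ and $\mu_\pm=\mu((1\pm\delta)K)$. Then
$$\sqrt{\mu_+}-\sqrt{\mu_--\mu_+}-\frac C{\delta\sqrt K}\ \le\ \sqrt{m(B,K)}\ \le\ \sqrt{\mu_-}+\frac C{\delta\sqrt K}.$$

The proof is in Appendix A.3. The error term depends neither on the number of zeros nor on their distance to $\pm1$.

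## 4 Recall under a budget of states

### 4.1 Complex eigenvalues

Let $R_{\mathbb C}(S,K)$ be the supremum of the recall over all layers with $S$ states.

**Proposition 1** (Sharp uncertainty principle). For $1\le S\le K$,
$$(1-CS^{-1/3})\frac SK\le R_{\mathbb C}(S,K)\le\frac SK .$$
The lower bound is achieved by a time-invariant diagonal layer with real impulse response and amplitude at most $CS^{2/3}$.

*Proof sketch.* The upper bound follows from Lemmas 1 and 2. For the lower bound, we place the eigenvalues on an arc, with angular spacing slightly below $2\pi/K$. The impulse response is a damped Dirichlet kernel centered at $K$, and the damping suppresses its periodic copies. Details are in Appendix A.4.

The bound of François et al. (2025) is thus asymptotically exact within their own class of filters.

### 4.2 Real eigenvalues

Let $R_{\mathbb R}(S,K)$ be the same supremum over the layers whose matrix $\bar A$ has real spectrum. We do not require $\bar A$ to be diagonalizable, and we put no bound on the amplitude. By Lemma 3, we must determine on how large a set the group delay can exceed $K$.

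**Lemma 4.** If $B$ has at most $S$ zeros, all real, and $L>S$, then $\mu(L)\le\frac1\pi\arcsin(S/L)$.

The proof, in Appendix A.5, rests on a trigonometric identity that rules out any gain from mixing positive and negative eigenvalues.

**Proposition 2** (Arcsine law for the state size). For $\varepsilon>0$ and $1\le S\le(1-\varepsilon)K$,
$$R_{\mathbb R}(S,K)=\big(1+O_\varepsilon(S^{-1/6})\big)\,\frac1\pi\arcsin\frac SK .$$
The lower bound is achieved by time-invariant diagonal layers with eigenvalues in $(0,1)$.

The proof is in Appendix A.6.

**A threshold at one half.** To reach a fixed recall $r<\frac12$, a complex layer needs about $rK$ states, and a real layer about $K\sin(\pi r)$. To reach any fixed $r\ge\frac12$, a real layer needs $(1-o(1))K$ states. This is as many as a shift register, which has recall $1$.

## 5 Recall under a budget of precision

The state of a modern layer is often much larger than the lags of interest. We now let $S$ be arbitrary and constrain only the amplitude.

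### 5.1 Symmetric transitions

Let $R_{\rm sym}(W,K)$ be the supremum of the recall over layers of any size with amplitude at most $W$, $\|A(\xi)\|\le1$ and $\bar A=\bar A^*$. Let $R_+(W,K)$ be the supremum when, in addition, $\bar A\succeq0$. Write $F(x)=\frac2\pi\arcsin\min\{1,x\}$.

**Proposition 3** (Arcsine law for the amplitude). If $K\to\infty$ and $\log W/\log K\to\infty$, then
$$R_{\rm sym}(W,K)\sim F\Big(\frac{2\log W}{\pi K}\Big),\qquad R_+(W,K)\sim F\Big(\frac{\log W}{\pi K}\Big).$$
Both are achieved by real time-invariant diagonal layers with $O(\log^2W)$ states.

*Proof sketch.* We take a Blaschke product with zeros equally spaced in the hyperbolic metric of $(-1,1)$. The spacing is chosen so that the product has size about $1/W$ on this interval. By Lemma 2, no layer of amplitude $W$ does noticeably better than its model space. Conversely, the best filter in that space has amplitude about $W$. Details are in Appendices A.7 and A.8.

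For the recurrences with $\bar A\succeq0$ in Remark 1, a fixed recall $r\in(0,1)$ therefore requires
$$\log W\ge(1-o(1))\,\pi K\sin(\pi r/2),$$
whatever the state size. At $r=\frac12$, this is about $3.2$ bits per step of lag. Allowing negative eigenvalues halves the exponent. Allowing complex ones makes the amplitude polynomial, by Proposition 1.

### 5.2 Gates with a short convolution

In a Mamba block, a causal convolution precedes the recurrence. The coefficients then depend on a window $x_t=(\xi_t,\dots,\xi_{t-w})$, typically with $w=3$. Including the output gate and the skip connections, each output coordinate has the form
$$h_t=\mathrm{diag}(a(x_t))\,h_{t-1}+b(x_t),\qquad y_t=c(x_t)^\top h_t+d(x_t),\qquad a(x)\in[-1,1]^S. \tag{2}$$
We keep Assumption 1 and Definition 1. Consecutive gates are now dependent, so Lemma 1 does not apply.

**Proposition 4** (Mamba block). Let $w\ge1$, $K\ge2$ and $W\ge1$. Every layer (2) with amplitude at most $W$, and any number of states, has recall at most
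$$\frac{Cw\log(WK)}K .$$

*Proof sketch.* Grouping tokens into blocks replaces each averaged gate by a real integral operator of Hilbert–Schmidt norm at most one. Its eigenvalues may be complex. However, its numerical range lies in a hexagon that meets the unit circle only at $\pm1$, and the Blaschke product of §5.1 is exponentially small on this hexagon. Details are in Appendix A.9.

## 6 Correlated inputs

In this section, $(u_t)$ is a real centered stationary sequence with spectral density $f$, where $\int f=1$. A time-invariant layer has recall $1-\int|G-z^K|^2f$. Let $R_f(S,K)$ be the supremum over time-invariant layers with $S$ states, and set
$$\Phi_f(\beta)=\sup\Big\{\int fv\ :\ 0\le v\le1,\ \int v\le\beta\Big\}.$$
This is the power carried by the strongest fraction $\beta$ of the frequencies.

**Proposition 5** (Arbitrary spectral density). If $K\to\infty$ and $S/K\to\beta\in(0,1]$, then $R_f(S,K)\to\Phi_f(\beta)$, and diagonal layers achieve the limit. For the autocorrelation $\varrho^{|k|}$ with $0\le\varrho<1$,
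$$\Phi_f(\beta)=\frac2\pi\arctan\Big(\frac{1+\varrho}{1-\varrho}\tan\frac{\pi\beta}2\Big)\quad(\beta<1),$$
and $R_f(S,K)\le\Phi_f\big(\frac{S+1}{K+1}\big)$ for all $S$ and $K$.

The proof is in Appendix A.10. The slope at $\beta=0$ is $(1+\varrho)/(1-\varrho)$, which replaces the constant $3/(1-\varrho)$ of François et al. (2025). Unlike their bound, the formula is nontrivial for every $\beta<1$.

## Conclusion

We determined the optimal recall of a state space layer on the delay task, under a budget of states and under a budget of precision. On i.i.d. tokens, selectivity changes none of the asymptotic laws. Real eigenvalues cost up to a factor $\pi$ in state size, and symmetric transitions require an amplitude exponential in the lag.

**Future work.** Our results concern one stationary layer, a scalar target, the squared loss and a readout that is linear in the state. They do not cover stacks of selective layers, where one layer can supply a clock to the gates of the next. The sharp dependence on $w$ in Proposition 4 also remains open.

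## A Proofs

We often write a real zero as $a=\tanh(s/2)$. With $\tanh s_\theta=\cos\theta$, one has
$$P_a(\theta)=\frac1{\cosh s-\sinh s\cos\theta}=\frac1{|\sin\theta|\cosh(s-s_\theta)} . \tag{3}$$

### A.1 Proof of Lemma 1

Let $g_k=\mathbb E[y_0u_{-k}]$. The $u_{-k}$ are orthonormal, so Bessel's inequality gives
$$1-\mathbb E|y_0-u_{-K}|^2=2\,\mathrm{Re}\,g_K-\mathbb E|y_0|^2\le2\,\mathrm{Re}\,g_K-\sum_{k\ge1}|g_k|^2 . \tag{4}$$

Put $v_k=\mathbb E[h_0u_{-k}]$. For $k\ge1$, the token $\xi_0$ is independent of $(h_{-1},u_{-k})$, and $u_{-k}$ is centered. By (1) and stationarity, $v_k=\bar Av_{k-1}$ and $g_k=\bar c^\top v_{k-1}$. Hence $g_k=\bar c^\top\bar A^{k-1}\bar b$. It follows that $G\in H^2$, and that the right side of (4) is $V_{K-1}(G)$.

By Cramer's rule, $G=q/\prod_s(1-a_sz)$, where the $a_s$ are the eigenvalues of $\bar A$ and $\deg q<S$. A rational function in $H^2$ has no pole in the closed disc, so the factors with $|a_s|\ge1$ divide $q$. Cancelling them gives $G\in\mathcal K_B$. ∎

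### A.2 Proof of Lemma 2

The functions $Bz^k$, $k\ge0$, form an orthonormal basis of $BH^2$. The projection of $z^K$ onto $BH^2$ is therefore $Bp$, where
$$p=\sum_{j=0}^K\overline{\hat B(j)}\,z^{K-j}.$$
Since $\|p\|\le\|B\|=1$, Cauchy–Schwarz gives $|p|\le\sqrt{K+1}$ on the disc. The projection of $z^K$ onto $\mathcal K_B$ is $G_0=z^K-Bp$, and $\|G_0\|^2=1-\|p\|^2=m(B,K)$. For every $G\in H^2$,
$$V_K(G)=m(B,K)-\|G-G_0\|^2+2\,\mathrm{Re}\langle G,Bp\rangle .$$
This proves the first two claims.

For a finite product, the argument principle shows that $\sum_jj|\hat B(j)|^2=\int zB'/B$ is the number of zeros. Markov's inequality gives the third claim. ∎

### A.3 Proof of Lemma 3

Primes denote derivatives in $\theta$. Away from $\theta\in\{0,\pi\}$, the function $B(e^{i\theta})$ is smooth and $B'=i\tau B$. By (3),
$$\frac{|P_a'|}{P_a}\le\frac{|\sin\theta|}{1-|\cos\theta|}\le\frac2{|\sin\theta|},\qquad\text{so}\qquad|\tau'|\le\frac{2\tau}{|\sin\theta|}. \tag{5}$$

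**Cutoffs.** Let $\psi(x)=\min\{1,\max\{0,2x-1\}\}$ and $\eta=1/(\delta^2K)$. Define
$$\chi=\psi\Big(\frac{|\sin\theta|}{2\eta}\Big),\qquad g_\pm=\chi\cdot\psi\Big(\pm\frac{\tau-K}{\delta K}\Big).$$
Then $\|1-\chi\|\le C\sqrt\eta=C/(\delta\sqrt K)$.

Let $g$ be either $g_+$ or $g_-$. On its support, $|\sin\theta|\ge\eta$ and $|\tau-K|\ge\delta K/2$, which implies $\tau\le3|\tau-K|/\delta$. The second factor of $g$ varies only where $\tau\le3K/2$, so (5) gives $|g'|\le C/(\delta|\sin\theta|)$. Using (5) again and $xe^{-x}\le e^{-x/2}$, we obtain, for $t\ge0$,
$$\big|(ge^{-t|\tau-K|})'\big|\le\frac{C\,e^{-t\delta K/4}}{\delta|\sin\theta|}\,\mathbf 1\{|\sin\theta|\ge\eta\}. \tag{6}$$

**Integration by parts.** Take $j\le K$ if $g=g_+$, and $j>K$ if $g=g_-$. On the support of $g$, the difference $j-\tau$ has constant sign, and $|j-\tau|=|j-K|+|\tau-K|$. Since $(Be^{-ij\theta})'=-i(j-\tau)Be^{-ij\theta}$,
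$$\widehat{gB}(j)=-i\int\Big(\frac g{j-\tau}\Big)'Be^{-ij\theta}=\pm i\int_0^\infty e^{-t|j-K|}\Big(\int\big(ge^{-t|\tau-K|}\big)'Be^{-ij\theta}\Big)dt .$$
By Minkowski's inequality, Parseval's identity and (6), the $\ell^2$ norm of these coefficients is at most
$$\int_0^\infty\big\|(ge^{-t|\tau-K|})'\big\|\,dt\le\frac C{\delta^2K\sqrt\eta}=\frac C{\delta\sqrt K}.$$
If $\Pi$ denotes the projection onto the frequencies $j>K$, this says that
$$\|\Pi(g_-B)\|+\|(I-\Pi)(g_+B)\|\le\frac C{\delta\sqrt K}. \tag{7}$$

**Conclusion.** We have $\sqrt{m(B,K)}=\|\Pi B\|\le\|\Pi(g_-B)\|+\|1-g_-\|$, and $\|1-g_-\|\le\sqrt{\mu_-}+\|1-\chi\|$. This proves the upper bound.

For the lower bound, set $g_0=1-g_+-g_-$. By (7),
$$\|\Pi B\|\ge\|g_+\|-\|g_0\|-\frac C{\delta\sqrt K}.$$
Finally, $\|g_+\|\ge\sqrt{\mu_+}-\|1-\chi\|$ and $\|g_0\|\le\sqrt{\mu_--\mu_+}+\|1-\chi\|$. ∎

### A.4 Proof of Proposition 1

Lemmas 1 and 2 bound the recall by $m(B,K-1)\le S/K$.

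For the lower bound, we may assume $S\ge8$. Set
$$\delta=S^{-1/3},\qquad n=K+\lceil\delta K\rceil,\qquad\rho=\delta^{1/(2n)},\qquad\theta_j=\frac{2\pi}n\Big(j-\frac{S+1}2\Big).$$
Consider the real impulse response
$$g_k=\rho^{k-K}D(k-K),\qquad D(l)=\frac1n\sum_{j=1}^Se^{-il\theta_j}=\frac{\sin(\pi Sl/n)}{n\sin(\pi l/n)} .$$
It is realized by a diagonal layer with eigenvalues $\rho e^{-i\theta_j}$, and $g_K=S/n$.

The function $D^2$ is $n$-periodic and sums to $S/n$ over a period. By convexity, $\rho^{-2l}-1\le l/(n\delta)$ for $0\le l\le n$. Hence
$$(1-\delta)\sum_{k\ge0}g_k^2=\sum_{l=-K}^{n-K-1}\rho^{2l}D(l)^2\le\frac Sn+\frac1{n\delta}\sum_{l=1}^KlD(l)^2 .$$
We have $|D(l)|\le\min\{S/n,\ 1/(2\,\mathrm{dist}(l,n\mathbb Z))\}$. In the last sum, the terms with $l\le n/2$ therefore contribute at most $C\log S$. The others contribute at most $Cn/(n-K)\le C/\delta$.

Thus $\sum_kg_k^2\le(1+C\delta)S/n$, and the recall $2g_K-\sum_kg_k^2$ is at least $(1-C\delta)S/n$. Since $K\le n\le(1+2\delta)K$, the bound follows.

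For the amplitude, we record a general fact. If
$$G=\sum_j\beta_je_j,\qquad e_j=\frac{\sqrt{1-|a_j|^2}}{1-a_jz}, \tag{8}$$
then we can scale the coordinates of a diagonal realization so that $|c_j|^2=\mathbb E|h_{t,j}|^2=|\beta_j|$. Its amplitude is then $\sum_j|\beta_j|$. Here $|\beta_j|=\rho^{-K}/(n\sqrt{1-\rho^2})\le C/\sqrt{n\delta}$. Since $n\ge S$, the sum is at most $CS^{2/3}$. ∎

### A.5 Proof of Lemma 4

Let $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2\le\pi/2$. Put $\sigma_i=\sin(\theta_i/2)$, $\gamma_i=\cos(\theta_i/2)$ and
$$k=\gamma_1\gamma_2-\sigma_1\sigma_2,\qquad\lambda_i=\frac{2k\sigma_i\gamma_i}{\gamma_1\gamma_2+\sigma_1\sigma_2}\ge0 .$$
Then
$$\lambda_1\sigma_2^2+\lambda_2\gamma_1^2=2k\gamma_1\sigma_2,\qquad\lambda_1\gamma_2^2+\lambda_2\sigma_1^2=2k\sigma_1\gamma_2 .$$
Adding these relations gives $\lambda_1+\lambda_2=\sin(\theta_1+\theta_2)$.

With $r=(1-a)/(1+a)$, we have $P_a(\theta_1)=r/D_1$ and $P_a(\pi-\theta_2)=r/D_2$, where $D_1=r^2\gamma_1^2+\sigma_1^2$ and $D_2=r^2\sigma_2^2+\gamma_2^2$. Comparing the coefficients of the powers of $r$ gives
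$$1-\lambda_1P_a(\theta_1)-\lambda_2P_a(\pi-\theta_2)=\frac{(\gamma_1\sigma_2r^2-kr+\sigma_1\gamma_2)^2}{D_1D_2}\ge0 .$$
Summing over the zeros yields
$$\lambda_1\tau(\theta_1)+\lambda_2\tau(\pi-\theta_2)\le S. \tag{9}$$

The function $\tau$ is convex in $\cos\theta$, and $\int\tau\le S<L$. So $\{\theta\in[0,\pi]:\tau\le L\}$ is a nonempty interval $[\alpha_1,\pi-\alpha_2]$, and $\mu(L)=(\alpha_1+\alpha_2)/\pi$.

Choose any $\theta_i\in[0,\alpha_i]$ with $\theta_1+\theta_2\le\pi/2$. In each term of (9), either $\lambda_i=0$ or the value of $\tau$ is at least $L$. Hence $L\sin(\theta_1+\theta_2)\le S$. This excludes $\alpha_1+\alpha_2\ge\pi/2$, and taking $\theta_i=\alpha_i$ concludes. ∎

### A.6 Proof of Proposition 2

Since $0\le R_{\mathbb R}\le S/K$, we may assume that $S$ is large in terms of $\varepsilon$. Set $\beta=S/K$ and $\delta=S^{-1/3}$. Note that $1/(\delta\sqrt K)=S^{-1/6}\sqrt\beta$ and $\beta\le\arcsin\beta$. Lemmas 1–4 give
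$$\sqrt{R_{\mathbb R}(S,K)}\le\Big(\frac1\pi\arcsin\frac S{(1-\delta)(K-1)}\Big)^{1/2}+CS^{-1/6}\sqrt\beta,$$
which is the upper bound.

For the lower bound, let $B$ have a zero of multiplicity $S$ at $a=\tanh(s/2)$, where $s>0$ and $\cosh s=1/\beta$. By (3),
$$\tau(\theta)=\frac{K\beta^2}{1-\sqrt{1-\beta^2}\cos\theta}.$$
For $\lambda=1\pm\delta$, the set $\{\tau>\lambda K\}$ is an arc $|\theta|<\theta_\lambda<\pi/2$, with
$$\sin^2\theta_\lambda=\beta^2\,\frac{2/\lambda-1-\beta^2/\lambda^2}{1-\beta^2}=\beta^2\,(1+O_\varepsilon(\delta)).$$
Thus $\mu_\pm=(1+O_\varepsilon(\delta))\frac1\pi\arcsin\beta$, and Lemma 3 gives
$$m(B,K)\ge(1-O_\varepsilon(S^{-1/6}))\,\tfrac1\pi\arcsin\beta .$$

The quantity $m(B,K)=1-\sum_{j\le K}|\hat B(j)|^2$ is continuous in the zeros. We may therefore move them to distinct points of $(0,1)$ at arbitrarily small cost. Lemma 2 then provides the diagonal layer. ∎

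### A.7 A Blaschke product with equally spaced zeros

For $0<\kappa\le1$, let $B_\kappa$ be the Blaschke product with real coefficients and zeros $a_j=\tanh(j\kappa/2)$, $j\in\mathbb Z$. Define
$$\Delta_\kappa=\prod_{j\ge1}\tanh^2(j\kappa/2),\qquad\Omega=\{x+iy:\ |x|+|y|\le1,\ |y|\le1/\sqrt2\}.$$

**Lemma 5.**

1. For $K\ge1$, $m(B_\kappa,K)\le C/(\kappa K)$. If $\kappa\to0$ and $K\to\infty$, then $m(B_\kappa,K)\sim F(\pi/(\kappa K))$.
2. One has $|B_\kappa|\le\Delta_\kappa$ on $(-1,1)$, and $\log(1/\Delta_\kappa)\sim\pi^2/(2\kappa)$ as $\kappa\to0$.
3. One has $|B_\kappa|\le\exp(-(\pi/\kappa-1)/4)$ on $\Omega\setminus\{\pm1\}$.

*Proof.* The function $1/\cosh$ is unimodal, with maximum $1$ and integral $\pi$. Hence, for every real $s$,
$$\Big|\sum_{j\in\mathbb Z}\frac1{\cosh(j\kappa-s)}-\frac\pi\kappa\Big|\le1. \tag{10}$$

*Claim 1.* The set $\{|\sin\theta|<x\}$ has measure $F(x)$. By (3) and (10), $\mu(L)$ lies between $F((\pi/\kappa-1)/L)$ and $F((\pi/\kappa+1)/L)$. Lemma 3 with $\delta=\frac12$ gives the first bound.

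For the equivalent, note that $F((1\pm\delta)x)/F(x)=1+O(\sqrt\delta)$ uniformly in $x>0$. Moreover, $KF(\pi/(\kappa K))\ge\min\{2/\kappa,K\}\to\infty$. We apply Lemma 3 with $\delta$ fixed, pass to the limit, and then let $\delta\to0$.

*Claim 2.* At the point $\tanh(s/2)$, the $j$-th factor has modulus $\tanh(|s-j\kappa|/2)$. On each side of $s$, the $i$-th nearest point of $\kappa\mathbb Z$ is within distance $i\kappa$. This gives $|B_\kappa|\le\Delta_\kappa$. Next, $\kappa\log(1/\Delta_\kappa)$ is a Riemann sum of a decreasing function, and it converges to
$$2\int_0^\infty\log\coth(s/2)\,ds=4\sum_{k\text{ odd}}k^{-2}=\frac{\pi^2}2 .$$

*Claim 3.* For $z=x+iy\in\Omega\setminus\{\pm1\}$, write $(1+z)/(1-z)=e^{s+i\varphi}$ with $|\varphi|<\pi/2$. Since $1-|z|^2\ge2|y|(1-|y|)$, we have $|\tan\varphi|=2|y|/(1-|z|^2)\le2+\sqrt2$. Thus $\cos\varphi\ge\frac14$. The squared modulus of the $j$-th factor is
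$$\frac{\cosh(s-j\kappa)-\cos\varphi}{\cosh(s-j\kappa)+\cos\varphi}\le\exp\Big(-\frac{2\cos\varphi}{\cosh(s-j\kappa)}\Big).$$
We multiply over $j$ and use (10). ∎

### A.8 Proof of Proposition 3

Fix $\varepsilon\in(0,\frac12)$, which will tend to zero at the end. By hypothesis, every fixed positive power of $W$ grows faster than every power of $K$.

**Upper bound.** Let $G$ be given by Lemma 1. The spectral theorem gives
$$G=\sum_s\frac{\beta_s}{1-a_sz},\qquad\sum_s|\beta_s|\le\|\bar c\|\,\|\bar b\|\le W,$$
with distinct $a_s\in[-1,1]$. The terms with $a_s=\pm1$ vanish because $G\in H^2$.

Take $\kappa=\pi^2/(2(1+\varepsilon)\log W)$. By Lemma 5, eventually $W\Delta_\kappa\le W^{-\varepsilon/2}$. The function $1/(1-a_sz)$ is the reproducing kernel of $H^2$ at $a_s$. With the polynomial $p$ of Lemma 2 at lag $K-1$, we get
$$|\langle G,B_\kappa p\rangle|\le\sum_s|\beta_s|\,|B_\kappa(a_s)p(a_s)|\le W\Delta_\kappa\sqrt K=o(1/K).$$
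By Lemmas 1, 2 and 5, the recall is at most
$$m(B_\kappa,K-1)+o(1/K)\sim F\Big(\frac{2(1+\varepsilon)\log W}{\pi K}\Big).$$

If $\bar A\succeq0$, we apply the same estimate at lag $2K-2$ to
$$\tilde G(z)=G(z^2)=\sum_s\frac{\beta_s}2\Big(\frac1{1-\sqrt{a_s}\,z}+\frac1{1+\sqrt{a_s}\,z}\Big).$$
Since $V_{2K-2}(\tilde G)=V_{K-1}(G)$, this halves the argument of $F$.

**Lower bound.** Take $\kappa=\pi^2/(2(1-\varepsilon)\log W)$ and $J=\lceil\kappa^{-1}\log W\rceil$. Factor $B_\kappa=BT$, where $B$ carries the zeros with $|j|\le J$ and $T(0)>0$. Since $1-|a_j|\le2e^{-|j|\kappa}$,
$$\|B_\kappa-B\|^2=2-2T(0)\le2\sum_{|j|>J}(1-|a_j|)\le\frac8{\kappa W}=o(1/K).$$
The map $B\mapsto\sqrt{m(B,K)}$ is $1$-Lipschitz in $L^2$. Hence $m(B,K)\sim F(2(1-\varepsilon)\log W/(\pi K))$.

Write the maximizer $G\in\mathcal K_B$ of Lemma 2 in the form (8). Its coefficients $\beta_j$ are real. Let $B^{(j)}$ be $B$ without its $j$-th factor. The function $B^{(j)}e_j$ has norm one and vanishes at every other zero of $B$. Therefore
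$$1\ge|\langle G,B^{(j)}e_j\rangle|=|\beta_j|\,|B^{(j)}(a_j)|\ge|\beta_j|\,\Delta_\kappa .$$
The layer has $2J+1=O(\log^2W)$ states. Its amplitude is at most $(2J+1)/\Delta_\kappa$, which by Lemma 5 is eventually below $W$.

For $R_+$, we run this construction at lag $2K$ and keep the impulse response $k\mapsto\hat G(2k)$. Its recall at lag $K$ is at least $V_{2K}(G)$, and its eigenvalues are $a_j^2\in[0,1)$. Its coefficients in (8) are $\beta_j/\sqrt{1+a_j^2}$, so the amplitude does not increase.

Letting $\varepsilon\to0$ in the four bounds completes the proof. ∎

### A.9 Proof of Proposition 4

We use the following theorem of Crouzeix & Palencia (2017). If $M$ is a bounded operator on a complex Hilbert space, and $Q$ is holomorphic near the closure of its numerical range $\mathcal N=\{\langle Mf,f\rangle:\|f\|=1\}$, then $\|Q(M)\|\le(1+\sqrt2)\sup_{\mathcal N}|Q|$.

Write $K=qw+r$ with $0\le r<w$. The claim is trivial for $q<3$, so assume $q\ge3$.

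**Transfer operators.** The blocks $Z_j=(\xi_{-jw},\dots,\xi_{-jw-w+1})$ are i.i.d., with some law $\nu$. Iterating (2) over one block gives, for each coordinate $i$,
$$h_{-jw,i}=\alpha_i(Z_j,Z_{j+1})\,h_{-(j+1)w,i}+\zeta_i(Z_j,Z_{j+1}),$$
where $\alpha_i$ is real and $|\alpha_i|\le1$. Let $M_i$ be the integral operator on $L^2(\nu)$ with kernel $\alpha_i$. Define
$$\phi_i(Z_1)=\mathbb E[c_i(x_0)\,\alpha_i(Z_0,Z_1)\mid Z_1],\qquad\psi_i(Z_0)=\mathbb E[h_{0,i}\,u_{-w-r}\mid Z_0].$$
The variable $u_{-w-r}$ is independent of $Z_0$ and has unit variance, so $\|\psi_i\|^2\le\mathbb E|h_{0,i}|^2$. Also $\|\phi_i\|^2\le\mathbb E|c_i|^2$. By Cauchy–Schwarz, $\sum_i\|\phi_i\|\,\|\psi_i\|\le W$.

For $j\ge2$, unroll $y_0$ down to $h_{-(j-1)w}$. The additive terms depend only on $Z_0,\dots,Z_{j-1}$. They are therefore uncorrelated with $u_{-jw-r}$, which is a centered function of $Z_j$. By stationarity,
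$$g_{jw+r}:=\mathbb E[y_0u_{-jw-r}]=\sum_i\int\phi_i\,(M_i^{j-2}\psi_i)\,d\nu . \tag{11}$$
Let $G(z)=\sum_{j\ge2}g_{jw+r}z^{j-2}$. Inequality (4) still holds, so $G\in H^2$ and the recall is at most $V_{q-2}(G)$.

**Numerical range.** For a unit vector $f\in L^2(\nu)$, write $\overline{f(Z)}f(Z')=X+iY$ with $X,Y$ real. Then $X$ is symmetric and $Y$ is antisymmetric, so they are orthogonal in $L^2(\nu\otimes\nu)$. Moreover,
$$\|X\|^2+\|Y\|^2=1,\qquad\|X\|^2-\|Y\|^2=\Big|\int f^2d\nu\Big|^2\ge0 .$$
Hence $\|X\pm Y\|=1$ and $\|Y\|\le1/\sqrt2$. The real and imaginary parts of $\langle M_if,f\rangle$ are $\langle\alpha_i,X\rangle$ and $\langle\alpha_i,Y\rangle$, and $\|\alpha_i\|\le1$. Thus the numerical range of $M_i$ lies in $\Omega$.

**Conclusion.** Choose $\kappa$ with $\pi/\kappa=1+8\log(WK)$. Let $Q=B_\kappa p$, with $p$ from Lemma 2 at lag $q-2$. This function has real coefficients, and Lemma 5 gives $|Q|\le\sqrt K\,(WK)^{-2}$ on $\Omega\setminus\{\pm1\}$.

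For $0<\rho<1$, we have $\rho\Omega\subset\Omega\setminus\{\pm1\}$. By (11) and the Crouzeix–Palencia theorem,
$$|\langle G,Q(\rho\,\cdot)\rangle|=\Big|\sum_i\int\phi_i\,Q(\rho M_i)\psi_i\,d\nu\Big|\le(1+\sqrt2)\,W\sqrt K\,(WK)^{-2}\le\frac3K .$$
Let $\rho\to1$. By Lemmas 2 and 5, the recall is at most
$$\frac C{\kappa(q-2)}+\frac6K\le\frac{Cw\log(WK)}K .\qquad\blacksquare$$

### A.10 Proof of Proposition 5

**A weighted bound.** Let $\phi\in H^2$, and suppose that $G\phi\in\mathcal K_B$, where $B$ has at most $S'$ zeros. We claim that
$$\int|G-z^K|^2|\phi|^2\ge\|\phi\|^2-\Phi_{|\phi|^2}\Big(\frac{S'}{K+1}\Big). \tag{12}$$

Let $P$ be the projection onto $\mathcal K_B$. The left side of (12) is at least $\|\phi\|^2-\|P(z^K\phi)\|^2$. The backward shift is a contraction that preserves $\mathcal K_B$ and maps $z^{k+1}\phi$ to $z^k\phi$. So the distance from $z^k\phi$ to $\mathcal K_B$ is nondecreasing in $k$, and
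$$(K+1)\|P(z^K\phi)\|^2\le\sum_{k=0}^K\|P(z^k\phi)\|^2 .$$
The right side is the squared Hilbert–Schmidt norm of the map $p\mapsto P(p\phi)$ on polynomials of degree at most $K$. This map has rank at most $S'$. If $(p_i)$ is an orthonormal basis of the orthogonal complement of its kernel, the squared norm is at most $\int|\phi|^2\sum_i|p_i|^2$. The function $v=\sum_i|p_i|^2/(K+1)$ satisfies $0\le v\le1$ and $\int v\le S'/(K+1)$. This proves (12).

For the autocorrelation $\varrho^{|k|}$, we have $f=P_\varrho=|\phi|^2$ with $\phi=\sqrt{1-\varrho^2}/(1-\varrho z)$. Then (12) applies with $S'=S+1$. Integrating $P_\varrho$ over $|\theta|\le\pi\beta$ gives the stated formula for $\Phi_f$.

**Upper bound for general $f$.** Fix $\varepsilon\in(0,1)$. By the Fejér and Fejér–Riesz theorems, there is a polynomial $\phi_0$, of some degree $N$, with $\int\big|f-|\phi_0|^2\big|\le\varepsilon^2$.

Consider $G=q/r$, where $r=\prod_{s\le S}(1-a_sz)$ and $\deg q<S$. We may assume that its loss is at most $1$, so that $\int|G|^2f\le4$. By Fejér–Riesz, there is a polynomial $\tilde r$ of degree at most $S$, with no zero in the closed disc, such that $|\tilde r|^2=|r|^2+\varepsilon|q|^2$ on the circle. Put
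$$\phi=\phi_0\,r/\tilde r,\qquad\omega=|r/\tilde r|^2=\frac1{1+\varepsilon|G|^2}.$$
Then $G\phi=\phi_0q/\tilde r$, so (12) applies with $S'=S+N$.

Since $\omega\le1$ and $\omega|G-z^K|^2\le1+1/\varepsilon$,
$$\int|G-z^K|^2f\ge\int|G-z^K|^2|\phi|^2-2\varepsilon .$$
Moreover, $\int\big|f-|\phi|^2\big|\le\varepsilon^2+\varepsilon\int|G|^2f\le5\varepsilon$. The functional $f\mapsto\int f-\Phi_f(\beta)=\inf_v\int f(1-v)$ is $1$-Lipschitz in $L^1$. Therefore
$$R_f(S,K)\le\Phi_f\Big(\frac{S+N}{K+1}\Big)+7\varepsilon .$$
We let $K\to\infty$, using the continuity of $\Phi_f$, and then let $\varepsilon\to0$.

**Lower bound.** The supremum defining $\Phi_f(\beta)$ is attained by an indicator function. Approximating it, we find a smooth $v$ with values in $[0,1]$, supported on finitely many arcs of total measure less than $\beta$, such that $\int f(1-v)^2\le1-\Phi_f(\beta)+\varepsilon$.

Fix a small $\delta>0$. Let $n=\lceil(1+\delta)K\rceil$, $\rho=\delta^{1/n}$ and $\theta_j=2\pi j/n$. Set $g_k=0$ for $k<0$, and for $k\ge0$ set
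$$g_k=\frac{\rho^{k-K}}n\sum_{j=1}^nv(\theta_j)e^{-i(k-K)\theta_j}=\rho^{k-K}\sum_{m\in\mathbb Z}\hat v(k-K-mn).$$
For $\delta$ small and $K$ large, at most $S$ of the values $v(\theta_j)$ are nonzero. So $g$ is the impulse response of a diagonal layer with at most $S$ states. Furthermore,
$$\sum_{k\in\mathbb Z}|g_k-\hat v(k-K)|\le\sum_{l\in\mathbb Z}|\hat v(l)|\Big(|\rho^l\mathbf 1_{l\ge-K}-1|+\sum_{m\ne0,\ l+mn\ge-K}\rho^{l+mn}\Big).$$
The bracket is bounded uniformly in $l$ and $K$. For fixed $l$, it tends to $\delta/(1-\delta)$. By dominated convergence,
$$\limsup_{K\to\infty}\ \sup_\theta|G-z^Kv|\le\frac\delta{1-\delta}\sum_l|\hat v(l)| .$$
Letting $\delta\to0$ gives $\liminf R_f(S,K)\ge1-\int f(1-v)^2\ge\Phi_f(\beta)-\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎
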